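# Policy Gradient with Tree Search: Exponential Time at Every Finite Depth, Even without Local Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Gradient with Tree Search (PGTS) combines an $m$-step lookahead with updates at visited states only. Its stationary set shrinks as $m$ grows, and at infinite depth it solves any MDP with $S$ states in $S$ greedy steps. We show that this bound has no polynomial counterpart at any finite depth. For every discount factor and every $M$, we construct an MDP with at most $9n$ states in which all stationary policies are globally optimal. Yet PGTS needs more than $2^n$ iterations on it, at every depth $m\le M$ and for every sequence of step sizes. The same construction shows that deciding whether PGTS reaches a global optimum from a given policy is PSPACE-hard. Both results include ordinary projected policy gradient. The cause is that PGTS stops updating a state once it no longer visits it: a greedy variant that keeps updating such states finds a stationary policy in polynomially many iterations.

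## 1 Introduction

Projected policy gradient (PG) converges to a global optimum when the initial distribution covers every state [1, 2]. Without coverage it can stop at a poor policy, because it never changes its action at a state that it does not visit.

Lookahead is a natural remedy. Policy iteration and policy mirror descent have better convergence rates with lookahead [3, 4], although soft lookahead updates need not improve the policy [5]. These methods update every state. Multi-step gradients have also been used against local optima caused by restricted policy classes [6]. PGTS, introduced by Kumar et al. [7], uses lookahead while updating only visited states. At infinite depth and step size it is optimal after $S$ iterations.

Koren et al. [8] studied finite depth and proved that the stationary sets of PGTS are nested. They asked which depth removes all local optima, and whether finite depth speeds up convergence, as the $S$-iteration bound suggests. They hypothesized that quantities such as the diameter govern the answers.

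This work shows that removing local optima does not make PGTS efficient. We give MDPs with no suboptimal stationary policy on which PGTS converges only after more than $2^{S/9}$ iterations. The discount is an arbitrary constant, and the step sizes may be adaptive or infinite. The number of states does not depend on the depth, so the search may be far deeper than both $S$ and the effective horizon. More generally, we make PGTS execute recursive programs, which shows that its outcome is PSPACE-hard to predict.

Earlier exponential lower bounds have other sources. Those for PG rest on small gradients and long horizons [1, 9]. Those for policy iteration use either a prescribed single-switch order [10] or a problem that is undiscounted or has discount very close to one [11, 12]. For a fixed discount, policy iteration with full updates is strongly polynomial, with or without lookahead [3, 13, 14, 15]. Bertsekas [16] proved finite convergence, without a rate, for policy iteration restricted to the states encountered online.

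PSPACE-hardness of predicting an algorithm is known for Dantzig's pivot rule [17] and for online gradient descent [18]. From this literature we take the ideas of building a counter from rewards at separated scales [10, 11] and of embedding a computation in improving switches [17]. Here the order of updates must come from the policy's own occupancy, and it must survive arbitrary lookahead and step sizes. We know of no published version of either main theorem, even for $m=0$.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,R,\gamma,\mu)$ be a finite MDP with $\gamma\in(0,1)$ and rewards in $[0,1]$. Put $S=|\mathcal S|$ and $H=1/(1-\gamma)$. A policy $\pi$ has values $v^\pi$ and $Q^\pi$, return $J^\pi=\mu^\top v^\pi$ and occupancy $d^\pi=\mu^\top(I-\gamma P^\pi)^{-1}$. It *visits* $s$ if $d^\pi(s)>0$, and it is *optimal* if $J^\pi=J^*:=\max_{\pi'}J^{\pi'}$.

We write $T$ for the Bellman optimality operator on both state values and action values. Then
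$$T^mQ^\pi=R+\gamma P\,T^mv^\pi,\qquad v^\pi\le Tv^\pi\le T^2v^\pi\le\dots\le v^*. \tag{1}$$
PGTS of depth $m$ is the iteration
$$\pi_{k+1}(\cdot|s)=\operatorname{proj}\big[\pi_k(\cdot|s)+\eta_k\,d^{\pi_k}(s)\,(T^mQ^{\pi_k})(s,\cdot)\big], \tag{2}$$
where proj is Euclidean projection onto the simplex. Depth $0$ is projected PG.

We allow $\eta_k\in(0,\infty]$. An infinite, or *greedy*, step is the limit $\eta_k\to\infty$. This limit is attained by every sufficiently large finite step, so proofs about all step sizes need only treat finite ones.

Let $\Pi^m$ be the set of fixed points of (2). We use these facts from [8, Lemmas 1–2 and Theorem 1]:

- A policy lies in $\Pi^m$ exactly when it plays only maximizers of $T^mQ^\pi$ at visited states. Equivalently, $v^\pi=T^{m+1}v^\pi$ at visited states.
- We have $\Pi^{m+1}\subseteq\Pi^m$, and every $\Pi^m$ contains the optimal policies.

## 3 Method

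An unvisited state keeps its action, so it can serve as memory. In our MDPs, the action at the initial state reads this memory and decides which state is rewritten next.

**Programs.** A *program* has levels $1,\dots,n$, where $n\ge2$. Each level has at most $D$ lines, numbered from $1$. Each line is a *call*, *resume* or *plain* line. Line $1$ is never a resume line, and level $n$ has only plain lines. A *stack* is a sequence $(c_1,\dots,c_i)$ of lines on levels $1,\dots,i$ in which $c_1,\dots,c_{i-1}$ are call lines.

Line $c$ of level $i$, written $(i,c)$, either has one unconditional instruction or *tests* one level $j<i$. In the second case it has one instruction for each call line $b$ of level $j$, and that instruction applies when $c_j=b$. A call line jumps unconditionally to $(i+1,1)$. An instruction of any other line does one of the following:

- It jumps to a later line of level $i$ that is not a resume line.
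- It applies when $c_{i-1}=b$ and jumps to a resume line $(i-1,c')$ with $c'>b$.
- It accepts or rejects.

A jump to $(j,c')$ replaces the stack by $(c_1,\dots,c_{j-1},c')$, and that line is executed next. Execution begins with a jump from the empty stack to $(1,1)$. Stacks increase lexicographically, so every program halts.

**Example 1 (Counter).** On each level $i<n$, lines $1$ and $3$ are call lines, and lines $2$ and $4$ are resume lines. Line $2$ jumps to line $3$. Level $n$ has one plain line. The last line of a level $i\ge2$ tests level $i-1$ and jumps to $(i-1,c_{i-1}+1)$. The last line of level $1$ accepts. Level $n$ is entered $2^{n-1}$ times.

**Example 2 (Quantified formula).** Take a quantified CNF formula in $x_1,\dots,x_{n-1}$. On each level $i<n$, lines $1$ and $4$ are call lines standing for $x_i=0$ and $x_i=1$. Lines $2,3,5,6$ are resume lines.

To *return* $o\in\{0,1\}$ from a level $i\ge2$ means to test level $i-1$ and jump to $(i-1,c_{i-1}+1+o)$. From level $1$ it means to accept if $o=1$ and reject otherwise. Line $2+o$ returns $o$ if that value settles the quantifier of $x_i$, and otherwise jumps to line $4$. Line $5+o$ returns $o$.

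Level $n$ has one line per literal occurrence, in order, followed by two lines that return $0$ and $1$. A literal's line tests the level of its variable. A true literal jumps to the next clause, or to "return $1$" if there is none. A false literal jumps to the next literal of its clause, or to "return $0$" if there is none. The program accepts exactly when the formula is true.

**The memory graph.** Fix a program, a discount $\gamma$ and a depth bound $M\ge0$. Define
$$\alpha=\frac\gamma2,\quad \kappa=\alpha^M,\quad \rho=\frac{\kappa}{100D},\quad K_i=\rho^{2i-1},\quad \epsilon_i=\rho^{2i},\quad \zeta=\rho^{2n+1}.$$
The graph has a terminal node $u_0$ and a *selector* $u_i$ for each level. Each line $(i,c)$ has two *cells*, a *flag* $F_{i,c}$ and a *latch* $L_{i,c}$. The edges are as follows.

| From | Edge | To | Weight |
|---|---|---|---|
| $u_i$ | $0$ | $u_{i-1}$ | $0$ |
| $u_i$ | $c$, for each line of level $i$ | $L_{i,c}$ | $c\epsilon_i$ |
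| cell of level $i$ | off | $u_{i-1}$ | $-K_i$ |
| cell of level $i\ge2$ | $\mathrm{on}_b$, for each call line $b$ of level $i-1$ | $L_{i-1,b}$ | $b\epsilon_{i-1}$ |
| cell of level $1$ | on | $u_0$ | $0$ |

Give $u_i$ the height $h(u_i)=2i$, and give the cells of level $i$ the height $2i-1$. Every edge decreases the height, and no edge enters a flag.

**Rules.** A *rule* consists of a set of *targets* and a *score*, which is an affine function of a vector $f$ indexed by nodes. Write $\ell_{i,c}=f(L_{i,c})+c\epsilon_i$, and let $\bar f_i$ be the average of $f$ over the cells of level $i$. Put $X_{i,c}=\frac12(\ell_{i,c}+f(u_{i'}))$, where $i'=i+1$ for a resume line and $i'=i$ otherwise.

| Rule | Present for | Score | Targets |
|---|---|---|---|
| start | the program | $f(u_0)$ | $F_{1,1}$ |
| $\mathsf A_1(i,c)$ | every line | $f(F_{i,c})+c\epsilon_i+\zeta$ | $L_{i,c}$ |
| $\mathsf A_2(i,c)$ | every line | $\ell_{i,c}+2\zeta$ | $u_i$ |
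| $\mathsf A_3(i,c)$ | resume lines | $\frac12(\ell_{i,c}+f(u_i))+3\zeta$ | all cells of level $i+1$ |
| $\mathsf A_4(i,c)$ | resume lines | $\frac12(\ell_{i,c}+\bar f_{i+1}+K_{i+1})+4\zeta$ | $u_{i+1}$ |
| $\mathsf A_5(i,c)$ | every instruction | $(1-w)X_{i,c}+w\,\ell_{j,b}+5\zeta$ | flag of the destination |

In $\mathsf A_5$, take $w=10\zeta/\epsilon_j$ for an instruction that applies when $c_j=b$, and $w=0$ for an unconditional one. An accepting instruction targets the state $z$ defined below. A rejecting instruction has no target.

Each score has the form $\mathrm{sc}_a(f)=r_a+\sum_y\nu_a(y)f(y)$, where $\nu_a$ is a probability vector and $0\le r_a\le\rho$. The nodes in the support of $\nu_a$ are the *probes* of $a$.

**The MDP.** The states are the graph nodes, a root $s_0$ with $\mu(s_0)=1$, a *gate* $z$ and a sink $\bot$. Put
$$g=\tfrac34\gamma^M,\qquad \xi=\frac{\alpha^{2n+2}\zeta}{4SH^2},\qquad \delta=\xi^{12}.$$
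We use rewards in $[g-1,g]$. Shifting them to $[0,1]$ changes neither (2) nor $J^*-J^\pi$.

- The states $u_0$ and $\bot$ are absorbing under every action, with rewards $0$ and $g-1$ respectively.
- An edge $x\to y$ of weight $r$ is an action at $x$ with reward $(1-\alpha)\alpha^{h(x)}r$. It stays at $x$ with probability $\frac12$, moves to $y$ with probability $(1-\alpha)\alpha^{h(x)-h(y)}/\gamma$, and otherwise moves to $u_0$.
- A rule $a$ is an action at $s_0$ with reward $\alpha^{2n+1}r_a$. It moves to each probe $y$ with probability $\nu_a(y)\alpha^{2n+1-h(y)}/\gamma$, to each target with probability $\delta$, and otherwise to $u_0$.
- The root action *enter* moves to $z$ with reward $0$.
- At $z$, the action *stay* loops with reward $g$, and *fall* moves to $\bot$ with reward $g-1$.

We pad the action sets of non-absorbing states to a common size with copies of fall.

For $f$ with $f(u_0)=0$, write $\hat f(x)=f(x)/\alpha^{h(x)}$. The value $R+\gamma Pf$ of an edge and of a rule is then, respectively,
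$$\alpha^{h(x)}\big[\alpha\hat f(x)+(1-\alpha)(r+\hat f(y))\big],\qquad \alpha^{2n+1}\mathrm{sc}_a(\hat f)+\gamma\delta\sum_{\text{targets }x}f(x). \tag{3}$$
We call $r+\hat f(y)$ the *edge value* under $\hat f$.

**The script.** We now describe the intended run. For a stack $(c_1,\dots,c_i)$, set $c_j=0$ for $j>i$. A cell of level $j$ is *live* if it takes the edge $\mathrm{on}_{c_{j-1}}$, or the edge on when $j=1$. A deterministic policy on the non-root states *represents* the stack if the gate plays fall and the following hold on each level $j$:

- The selector takes edge $c_j$.
- The cells of line $c_j$ are live, if $c_j>0$.
- Cells of later lines are off, and cells of earlier lines are off or live.

Let $\omega_0$ represent the empty stack, and let $a_0$ be the start rule. A jump to $(i,c)$ passes through the following stages, with "live" referring to the new stack.

| Stage | Change that produces it |
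|---|---|
| 1 | $F_{i,c}$ becomes live |
| 2 | $L_{i,c}$ becomes live |
| 3 (resume lines only) | $u_i$ switches to edge $c$ |
| 4 (resume lines only) | every cell of level $i+1$ that is not off switches off |
| 5 | $u_{i+1}$ switches to edge $0$ for a resume line; otherwise $u_i$ switches to edge $c$ |

Stage 5 represents the new stack. The rule *due* at stage $e$ is $\mathsf A_e(i,c)$, taken for the applicable instruction when $e=5$. If the program accepts, append one more policy in which the gate plays stay, with enter due.

This gives policies $\omega_0,\dots,\omega_N$ and due actions $a_0,\dots,a_N$. The initial policy $\pi_0$ plays $a_0$ at the root and follows $\omega_0$ elsewhere.

## 4 Iterates of PGTS

We first show that PGTS follows the script at every depth $m\le M$ and for all step sizes. We then derive the lower bounds and two complementary upper bounds. All proofs are in the appendix.

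**Finite lookahead still sees an outdated action.** Because of the self-loops, a node's current action has weight at least $\kappa$ in its lookahead value.

**Lemma 1 (Lookahead values).** *Let $\pi$ be any policy, and let $f_k=\widehat{T^kv^\pi}$.*

*(a) Under $T^kQ^\pi$, fall is at least $1/5$ below every action at the same state that is not a copy of it. At each node $x\ne u_0$,*
$$f_{k+1}(x)=\alpha f_k(x)+(1-\alpha)\max_{x\to y}\,(r+f_k(y)). \tag{4}$$

*(b) Suppose $\pi$ takes a single edge at $x$. Let $E$ be its edge value under $f_M$, and let $E^*$ be the largest edge value at $x$ under $f_M$. Then $f_M(x)\le\kappa E+(1-\kappa)E^*$.*

*(c) We have $J^*=Q^*(s_0,\mathrm{enter})=\frac34\gamma^{M+1}H$, and $Q^*(s_0,a)\le\frac14\gamma^{M+1}H$ for every rule $a$.*

Put $\omega_{N+1}=\omega_N$, and let $Y_t$ be the set of states where $\omega_t$ and $\omega_{t+1}$ differ. At $x\in Y_t$, call their actions *old* and *new*. Let $\mathcal B_t$ consist of the policies that agree with $\omega_t$ outside $Y_t$ and mix the old and new actions at each $x\in Y_t$. Write $\tau_x$ for the probability of the new action. The root is never re-entered, so its policy does not affect action values.

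Below, actions are compared under $T^mQ^\pi$. For $t<N$, let $\Delta(\pi)$ be the value of $a_{t+1}$ minus that of $a_t$.

**Lemma 2 (Action rankings along the script).** *There are sets $Z_0,\dots,Z_N$ of non-root states such that the following hold for all $t\le N$, $m\le M$ and $\pi\in\mathcal B_t$. Statements about index $t+1$ apply when $t<N$.*

*(a) $Z_t$ is closed under $\omega_t$ and disjoint from $Y_t$, and $Y_t\subseteq Z_{t+1}$. The old and new actions at $x\in Y_t$ lead into $Z_t\cup\{x\}$. The action $a_t$ leads into $Z_t\cup Y_t$. Each state of $Y_t$ has transition probability exactly $\delta$ under $a_t$ and at least $\xi/\gamma$ under $a_{t+1}$.*

*(b) At each state of $Z_t\setminus\{u_0,\bot\}$, the action of $\omega_t$ beats all others by at least $\xi$. At each state of $Y_t$, the new action beats the old one by at least $\xi$, and all others are at least $\xi$ below the average of these two.*

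*(c) Every root action other than $a_t$ and $a_{t+1}$ is at least $\xi$ below $a_t$. Also $\Delta(\omega_{t+1})\ge\xi$. If $\pi'\in\mathcal B_t$ has $\tau'\ge\tau$, then $\Delta(\pi')-\Delta(\pi)\ge\xi\sum_x(\tau'_x-\tau_x)$.*

*(d) If $\Delta(\pi)>0$, the comparisons in (b) for index $t+1$ already hold at $\pi$.*

**Step sizes do not change the computation.** A large step can move several states at once, but it cannot move PGTS off the script.

**Lemma 3 (Simulation).** *Run PGTS from $\pi_0$ with any depth $m\le M$ and any step sizes. The run splits into consecutive phases $t=0,1,\dots$, each lasting at least one iteration.*

*Phase $t$ begins with the root playing $a_t$ and the rest of the policy in $\mathcal B_t$. During phase $t<N$, the root plays only $a_t$ and $a_{t+1}$. In phase $N$ the policy is constant. If $\sum_k\eta_k=\infty$, phase $N$ is reached.*

**Removing local optima does not make PGTS fast.** For the counter, the stationary set is already as small as possible at depth $0$.

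**Proposition 1 (No local optima).** *In the MDP built from Example 1, $\Pi^m$ is the set of optimal policies for every $m\ge0$.*

**Theorem 1 (Exponential time at every finite depth).** *For every $\gamma\in(0,1)$, $M\ge0$ and $n\ge2$, there are an MDP with at most $9n$ states, at most $17n$ actions and rewards in $[0,1]$, and a deterministic policy $\pi_0$, with the following properties.*

1. *Every stationary policy of PGTS, at every depth, is optimal.*
2. *For every $m\le M$ and every step-size sequence,*
$$J^*-J^{\pi_k}\ge\tfrac12\gamma^{M+1}H\qquad\text{for all }k\le2^n.$$
3. *If $m\le M$ and $\sum_k\eta_k=\infty$, PGTS reaches an optimal policy in finitely many iterations.*

Greedy updates at all states solve the same MDP in $2n+1$ iterations at any depth, since by (3) they settle one height per iteration. For $M\ge1$ and $\gamma=M/(M+1)$, the loss in Theorem 1 is at least $H/8$, a constant fraction of the range of returns.

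**Theorem 2 (The outcome is hard to predict).** *Fix a rational $\gamma\in(0,1)$. From a quantified CNF formula and a number $M$ in unary, one can compute in polynomial time an MDP with rewards in $[0,1]$ and a deterministic $\pi_0$ with the following property. For every $m\le M$ and all step sizes with $\sum_k\eta_k=\infty$, the iterates become constant. The final policy is optimal if the formula is true, and has loss at least $\frac12\gamma^{M+1}H$ otherwise.*

*In particular, for each fixed depth and each such step-size sequence, deciding whether PGTS converges to an optimal policy is PSPACE-hard.*

Unless P = PSPACE, no efficiently computable quantity can therefore separate instances where depth $0$ succeeds from instances where all depths up to $M$ fail.

A small diameter does not help either. At every state, add a direct move to every state with reward $-2H$. These moves are worse than fall and are never taken during the run. After rescaling rewards by $1/(3H)$, the statements about iterates in both theorems hold at diameter one, with loss $\gamma^{M+1}/6$.

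**The loss is nearly the largest possible, and memory removes the delay.** The next result is a finite-depth form of the $S$-iteration bound of [7].

**Proposition 2.** *In any MDP, all but at most $S$ iterates of greedy depth-$m$ PGTS satisfy $J^*-J^{\pi_k}\le\gamma^{m+1}H^2$.*

So the loss in Theorem 1 is optimal up to a factor $2H$. For example, take $\gamma=\frac12$ and target accuracy $2^{-M-2}$. Depth $M+3$ always reaches it within $S$ greedy steps. Depth $M$ can need more than $2^{S/9}$ steps, whatever the step sizes, even without local optima.

Now modify greedy PGTS so that it keeps updating states it has reached before. Let $W_{-1}=\operatorname{supp}\mu$, and let $W_k$ consist of $W_{k-1}$ and all states reachable from it under $\pi_k$. At each state of $W_k$, let $\pi_{k+1}$ play one maximizer of $T^mQ^{\pi_k}$. Leave the other states unchanged.

**Proposition 3.** *Let $B=1+\big\lfloor\frac{\log H}{(m+1)\log(1/\gamma)}\big\rfloor$. In any MDP, one of the first $S(S|\mathcal A|B+3)$ iterates of this variant lies in $\Pi^m$.*

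Our examples use exact evaluation, a designed initial policy, and exponentially small numbers of polynomial bit length. Two questions remain open:

- Does Theorem 1 hold from the uniform initial policy?
- Does it hold when all nonzero transition probabilities are at least inverse polynomial?

## 5 Conclusion

Deeper search shrinks the stationary set of PGTS, but this gives no polynomial bound on convergence time. At every finite depth and every discount, PGTS can take exponentially many iterations when all its stationary policies are optimal. Its outcome is also PSPACE-hard to predict, and no choice of step sizes avoids either conclusion. A polynomial guarantee needs an assumption on the MDP or a change to the algorithm, such as continuing to update previously reached states.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) All state values are at least $(g-1)H$, which is the value of $\bot$. Every action other than fall has reward at least $-\rho\ge g-1+\frac15$. This proves the first claim, and (4) then follows from (3).

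(b) By (1) and (4), $f_{k+1}(x)\le\alpha f_k(x)+(1-\alpha)E^*$ for $k<M$. For the edge $x\to y$ taken by $\pi$, the Bellman equation and (3) give $f_0(x)=r+f_0(y)\le E$. Unrolling the recursion proves the claim.

(c) The value $\hat v^*(x)$ is the largest weight of a path from $x$ to $u_0$. A path enters at most one latch per level, so $\hat v^*\le D\sum_j\epsilon_j\le\rho$. By (3), every rule has optimal value at most $2\alpha\rho+\delta SH\le\frac14\gamma^{M+1}H$. The optimal value of enter is $\gamma gH$. ∎

### A.2 Proof of Lemma 2

Let $(c_1,\dots,c_i)$ be the stack to which $\omega_t$ belongs. Write $c=c_i$, and let $c^-<c$ be the entry at level $i$ before the jump, possibly $0$. Put
$$V_j=\sum_{l\le j}c_l\epsilon_l,\qquad V=V_n,\qquad U_t=\widehat{T^Mv^{\omega_t}}.$$
We count $\omega_0$ as stage 5 of the empty stack. By Lemma 1(a), we may ignore fall at the root and at graph nodes. The gate is treated in Step 6.

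**Step 1: upper bounds.** At stages 2–5, no cell of a line $(j,b)$ with $b>c_j$ is live. We claim that $U=U_t$ then satisfies
$$\begin{aligned}
&U(x)\le V_{j-1}&&\text{for cells }x\text{ of level }j,\\
&U(x)\le V_{j-1}-100D\epsilon_j&&\text{for such cells that are not live},\\
&U(x)+b\epsilon_j\le V_j-\epsilon_j&&\text{for cells }x\text{ of a line }(j,b)\text{ with }b\ne c_j,\\
&U(u_j)\le V_j.
\end{aligned}\tag{5}$$

We use induction on $j$, starting from $U(u_0)=0$. At a cell of level $j$, the edge that makes it live has value at most $V_{j-1}$. The off edge has value at most $V_{j-1}-K_j$, and any other edge at most $V_{j-1}-\epsilon_{j-1}$. Since $\kappa K_j=100D\epsilon_j$, Lemma 1(b) gives the first two lines. The third follows from the first when $b<c_j$, and from the second when $b>c_j$. Every edge of $u_j$ now has value at most $V_j$, which gives the fourth.

Lemma 1(b) and (5) give two further bounds. First,
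$$U(u_j)\le V_j-\kappa\epsilon_j\qquad\text{if }u_j\text{ does not take edge }c_j. \tag{6}$$
Second, if $(i,c)$ is a resume line, the cells $x$ of level $i+1$ have no edge $\mathrm{on}_c$. Hence
$$U(x)\le V-K_{i+1},\qquad\text{and}\qquad U(x)\le V-K_{i+1}-\kappa\epsilon_n\ \text{ if }x\text{ is not off}. \tag{7}$$

Stage 1 differs from the preceding stage 5 only at one flag, which no edge enters. So $U$ is unchanged at every other node, and $U(F_{i,c})\le V_{i-1}$.

**Step 2: the sets $Z_t$.** Let $Z_t$ consist of $u_0$, $\bot$, all live cells, and the following states:

- at stages 1 and 2, the selectors $u_j$ with $j<i$;
- at stages 3 and 4, the selectors $u_j$ with $j\le i$ and the off cells of level $i+1$;
- at stage 5, all selectors.

Part (a) now follows from the tables of Section 3. In particular, all probes of $a_t$ lie in $Z_t$. Each node of $Y_t$ is a target of $a_t$ and is a probe of $a_{t+1}$ with weight at least $1/(4D)$.

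Following the chosen edges gives $\hat v^{\omega_t}$ on $Z_t$. It equals $V_j$ at a selector $u_j$, equals $V_{j-1}$ at a live cell of level $j$, and equals $V-K_{i+1}$ at an included off cell. By Step 1, $U_{t+1}$ has the same values at these nodes.

At a node of $Y_t$, the edge values are as follows. The old and new edges lead into $Z_t$, so their values are exact. The last column is an upper bound under $U_{t+1}$.

| Stage | Node | Old edge | New edge | Other edges |
|---|---|---|---|---|
| 5 or 1 | cell of level $j$ | $V_{j-1}-K_j$ | $V_{j-1}$ | $V_{j-1}-\epsilon_{j-1}$ |
| 2 | $u_i$ | $V_{i-1}+c^-\epsilon_i$ | $V$ | $V_{i-1}+(c^--1)\epsilon_i$ |
| 3 | cell of level $i+1$ | $V_{i-1}+c^-\epsilon_i$ | $V-K_{i+1}$ | $V_{i-1}+(c^--1)\epsilon_i$ |
| 4 | $u_{i+1}$, taking edge $b$ | $V-K_{i+1}+b\epsilon_{i+1}$ | $V$ | $V-K_{i+1}+D\epsilon_{i+1}$ |

Rows 2 and 3 use (5) and the fact that $L_{i,b}$ is off whenever $b>c^-$ and $b\ne c$.

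For $\pi\in\mathcal B_t$ and $x\in Y_t$, the value $\hat v^\pi(x)$ interpolates linearly between the old and new edge values, with slope at least $\epsilon_n$ in $\tau_x$. The value of any other node is a constant, or a constant plus the value of one node of $Y_t$. So all values are nondecreasing in $\tau$, and (1) gives
$$\hat v^{\omega_t}\le f^\pi:=\widehat{T^mv^\pi}\le U_{t+1}. \tag{8}$$
Both inequalities are equalities at the graph nodes of $Z_t$.

**Step 3: comparisons at graph nodes.** We verify (b) for edge values, with margin $\epsilon_n$. For $Y_t$, this follows from the table and (8).

At a selector $u_j\in Z_t$, the chosen edge has value $V_j$ and the others at most $V_j-\epsilon_j$. At a live cell of level $j$, the chosen edge has value $V_{j-1}$ and the others at most $V_{j-1}-K_j$. At an included off cell, the chosen edge has value $V-K_{i+1}$ and the others at most $V-\epsilon_i$.

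**Step 4: comparisons of scores.** Let $\beta_t=\mathrm{sc}_{a_t}(\hat v^{\omega_t})$. By (8), $\mathrm{sc}_{a_t}(f^\pi)=\beta_t$ throughout $\mathcal B_t$. We have $\beta_0=0$, and $\beta_t=V+e\zeta$ at stages $e\le4$. At stage 5 of a nonempty stack,
$$V+\tfrac92\zeta\le\beta_t\le V+5\zeta,$$
because a test of level $j$ costs $w(V-V_j)\le20D\rho^2\zeta\le\zeta/2$.

A jump increases $V$ by at least $\epsilon_n/2\ge50\zeta$. Hence $\beta_{t+1}\ge\beta_t+\zeta/2$ for consecutive rules. From stages 1–4 we also have $\beta_{t+1}\le\beta_t+3\zeta$.

We next bound all scores under $U_t$ at a stage $e\ge2$.

- A rule of a line $(j,b)$ with $b\ne c_j$ gives weight at least $0.4$ to a cell of that line. By (5), its score is at most $V-0.4\epsilon_j+K_{j+1}+5\zeta\le V-\zeta$.
- A line $(j,c_j)$ with $j<i$ is a call line, so its rules probe only levels up to $j$. Their scores are at most $V_j+5\zeta\le V-\zeta$. If the stack is nonempty, the start rule also scores at most $V-\zeta$.
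- A rule $\mathsf A_{e'}(i,c)$ scores at most $V+e'\zeta$, by (5) and (7). If $e'>e$, then (6) or the second part of (7) applies to one of its probes. This lowers the bound by at least $\kappa\epsilon_n/(4D)=25\zeta$.
- A rule $\mathsf A_5(i,c)$ whose instruction does not apply scores at most $V+5\zeta-w\epsilon_j=V-5\zeta$.

These bounds imply
$$\mathrm{sc}_a(U_{t+1})\le\beta_t-\zeta/2\qquad\text{for every rule }a\notin\{a_t,a_{t+1}\}. \tag{9}$$
If $\omega_t$ is at one of stages 1–4, apply them to $\omega_{t+1}$. If it is at stage 5, apply them to $\omega_t$ and recall that at most the destination flag changes its value. Apart from $a_{t+1}$, that flag is probed only by rules $\mathsf A_4$ of the preceding level. The stack has a call line on that level, so these rules fall under the first bullet. Their bound uses only the first line of (5) for the flag, which still holds.

**Step 5: growth of the next score.** Let $\pi,\pi'\in\mathcal B_t$ with $\tau'\ge\tau$. By (4) and monotonicity, $f^{\pi'}-f^\pi\ge\kappa(\hat v^{\pi'}-\hat v^\pi)\ge0$. Therefore
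$$\mathrm{sc}_{a_{t+1}}(f^{\pi'})-\mathrm{sc}_{a_{t+1}}(f^\pi)\ge\frac{\kappa}{4D}\sum_{x\in Y_t}\big(\hat v^{\pi'}(x)-\hat v^\pi(x)\big)\ge25\zeta\sum_{x\in Y_t}(\tau'_x-\tau_x). \tag{10}$$

We now convert to action values using (3). An edge margin of $\epsilon_n/2$ becomes at least $\xi$. A score margin or slope of $\zeta/2$ becomes at least $2\xi$. By the performance difference identity, changing a policy by total variation at most $y$ at each state changes all values by at most $H^2y$. So the $\delta$-term of a rule has absolute value and slope at most $\delta SH^2\le\xi/2$. Together with Steps 3 and 4, this proves (b) and (c) for graph nodes and rules.

For (d), first suppose that $\omega_t$ is at one of stages 1–4. If $\Delta(\pi)>0$, then
$$\mathrm{sc}_{a_{t+1}}(f^\pi)\ge\beta_t-\zeta\ge\beta_{t+1}-4\zeta.$$
Taking $\pi'=\omega_{t+1}$ in (10) gives
$$0\le\hat v^{\omega_{t+1}}-\hat v^\pi\le16D\zeta/\kappa=0.16\,\epsilon_n$$
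on $Y_t$, and hence at every node. The recursion (4) is nonexpansive. Thus the margins of Step 3 for index $t+1$ are still at least $\epsilon_n/2$ at $\pi$. If $\omega_t$ is at stage 5, no edge value depends on $\tau$, and (d) is immediate.

**Step 6: the gate.** At $z$, stay always beats fall by at least $1$. If stay has probability $\tau$, then $v^\pi(z)=(g-1)H+\tau/(1-\gamma\tau)$, and enter has value
$$\gamma(1-\gamma^m)gH+\gamma^{m+1}v^\pi(z).$$
At $\tau=0$ this is at most $-\frac14\gamma^{M+1}H\le-2\xi$, while every due rule has value at least $-\xi/2$. Its slope in $\tau$ is at least $\gamma^{M+1}\ge2\xi$. At $\tau=1$ it beats every rule by at least $\frac12\gamma^{M+1}H$.

These facts prove all remaining claims, with $Z_N=\{u_0,\bot,z\}$ if the program accepts. ∎

### A.3 Proof of Lemma 3

We use two facts about $\operatorname{proj}[x+\lambda q]=(x+\lambda q-\theta\mathbf 1)_+$ for $\lambda\ge0$, where $\theta$ normalizes the sum. First, a point mass on a maximizer of $q$ is fixed.

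Second, suppose $x$ is supported on $\{a,a'\}$ and every other entry of $q$ is at most $\frac12(q_a+q_{a'})$. Then the projection is supported on $\{a,a'\}$. Its mass on $a'$ is $x_{a'}+\frac\lambda2(q_{a'}-q_a)$, clipped to $[0,1]$. Indeed, the threshold for the two-action problem satisfies $1\ge1+\lambda(q_a+q_{a'})-2\theta$, so it gives zero mass to all other actions.

Suppose phase $t<N$ has begun. It ends when the root plays only $a_{t+1}$ and $\tau_x=1$ for all $x\in Y_t$.

While $\Delta\le0$, Lemma 2 and the two facts show that only the $\tau_x$ change, and that they increase. Renumber the iterations so that $k=0$ is the first one in the phase with $\Delta>0$. We claim that until the phase ends, $\pi_k$ has the following form:

- The root plays $a_{t+1}$ with probability $p_k$ and $a_t$ otherwise.
- The rest of the policy is obtained from some $\bar\pi_k\in\mathcal B_t$ by moving mass to the new actions at states of $Y_{t+1}$. We write $y_k$ for the largest mass moved.

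With $\Delta_k=\Delta(\bar\pi_k)$, we also claim that
$$y_k\le\tfrac\xi2\min\{\xi,\Delta_k\}. \tag{11}$$
Both claims hold at $k=0$, where $p_0=y_0=0$.

Suppose they hold at iteration $j$. Lemma 2(b), applied at $\omega_{t+1}$ for both indices $t$ and $t+1$, shows that $Z_t\cap Y_{t+1}=\emptyset$. By Lemma 2(a), the set $Z_t\cup Z_{t+1}$ is therefore closed under $\pi_j$ and disjoint from $Y_{t+1}$. All other visited non-root states lie in $Y_{t+1}$, and
$$d^{\pi_j}(x)\ge\xi\max\{\delta,p_j\}\ \text{ on }Y_t,\qquad d^{\pi_j}(x)\le p_j\delta H\ \text{ on }Y_{t+1}.$$

Passing from $\bar\pi_j$ to $\pi_j$ changes any difference of action values by at most $2H^2y_j\le\frac12\min\{\xi,\Delta_j\}$. So the comparisons of Lemma 2 keep a margin of $\xi/2$. The actual advantage $G_j$ of $a_{t+1}$ over $a_t$ lies in $[\Delta_j/2,2\Delta_j]$. The projection facts show that $\pi_{j+1}$ has the stated form, with
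$$\begin{aligned}
p_{j+1}&=\min\{1,\ p_j+\eta_jG_j/2\},\\
\tau_{x,j+1}&\ge\min\{1,\ \tau_{x,j}+\eta_j\xi^3\max\{\delta,p_j\}\}\qquad(x\in Y_t),\\
y_{j+1}&\le y_j+\eta_jp_j\delta/\xi.
\end{aligned}\tag{12}$$
In particular, $p_j$, $\tau_{x,j}$ and $\Delta_j$ are nondecreasing. It remains to deduce (11) at iteration $k$ from (12) for $j<k$, when the phase has not ended.

*Case 1: $\tau_{x,k}<1$ for some $x\in Y_t$.* Put $\Sigma=\sum_{j<k}\eta_j\max\{\delta,p_j\}$. This coordinate has not been clipped, so $\xi^3\Sigma\le1$. Lemma 2(c) gives $\Delta_k\ge\xi^4\Sigma$. Hence
$$y_k\le\delta\Sigma/\xi\le\delta\xi^{-5}\min\{\xi,\Delta_k\},$$
which implies (11). We also have $p_k\le\sum_{j<k}\eta_j\Delta_j\le\Delta_k\Sigma/\delta\le\Delta_k^2/(\delta\xi^4)$. Since $p_k\le\sqrt{p_k}$,
$$p_k\le\frac{\Delta_k}{\xi^2\sqrt\delta}. \tag{13}$$

*Case 2: all $\tau_{x,k}=1$ and $p_k<1$.* The root has not been clipped, so $\sum_{j<k}\eta_j\Delta_j\le4$. Inequality (13) holds at every $j<k$: either Case 1 applies at $j$, or $\Delta_j\ge\xi$ and its right side exceeds $1$. Therefore
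$$y_k\le\frac\delta\xi\sum_{j<k}\eta_jp_j\le\frac{4\sqrt\delta}{\xi^3}=4\xi^3\le\frac{\xi^2}{2}.$$
Since $\Delta_k\ge\xi$, this is (11).

When the phase ends, the root plays $a_{t+1}$ and the rest of the policy lies in $\mathcal B_{t+1}$. At least one iteration has passed, because the root action has changed.

Suppose $\sum_k\eta_k=\infty$. Throughout the phase, each $\tau_x$ grows by at least $\eta_k\xi^3\delta$ per step until it reaches $1$. Afterwards $G_k\ge\xi/2$, so $p_k$ reaches $1$ as well. Thus every phase $t<N$ ends. In phase $N$, Lemma 2 shows that every visited state plays a maximizer, so the policy is constant. ∎

### A.4 Proof of Proposition 1

Since the stationary sets are nested and contain the optimal policies, it suffices to show that every $\pi\in\Pi^0$ is optimal. If $\pi$ visits $z$, it plays stay there. Then $J^\pi\ge Q^\pi(s_0,\mathrm{enter})=J^*$.

Suppose that $z$ is not visited. Then the root plays some rule $a$ other than the accepting one, and all probes and targets of $a$ are visited. Let $f=\hat v^\pi$, and let $\beta^*$ be the largest score under $f$. Since $a$ maximizes $Q^\pi(s_0,\cdot)$, (3) gives $\mathrm{sc}_a(f)>\beta^*-\zeta/2$. We contradict this using three facts.

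**(F1)** At a visited node other than $u_0$, $f$ equals the largest edge value, and an edge to a visited node attains it. In particular, visited cells of one level have equal values. This follows from stationarity and (3).

**(F2)** For every line, $\ell_{j,b}\le\beta^*$ and $f(F_{j,b})+b\epsilon_j\le\beta^*$, by rules $\mathsf A_2$ and $\mathsf A_1$. Also $f(u_j)\le\beta^*$ for every visited $u_j$. Indeed, repeated use of (F1) shows that $f(u_j)$ equals some $\ell_{l,b}$ or the start score $0$.

**(F3)** If $L_{i,c}$ and $u_{i'}$ are visited, then $X_{i,c}\le\beta^*-\frac92\zeta$.

For an unconditional line, (F3) follows from $\mathsf A_5$. Otherwise the line tests level $i-1$, and we may assume $X_{i,c}>\beta^*-5\zeta$. Then (F2) gives $\ell_{i,c}>\beta^*-10\zeta$. The edge supplied by (F1) at $L_{i,c}$ cannot be off, since that would give $\ell_{i,c}\le\beta^*-K_i+4\epsilon_i$. So it is some $\mathrm{on}_b$, and
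$$\ell_{i-1,b}=\ell_{i,c}-c\epsilon_i\ge\beta^*-5\epsilon_i\ge X_{i,c}-5\epsilon_i.$$
The rule $\mathsf A_5(i,c)$ for this $b$ scores at least $X_{i,c}+5\zeta-5w\epsilon_i\ge X_{i,c}+\frac92\zeta$. This proves (F3).

We now show that $\mathrm{sc}_a(f)\le\beta^*-\zeta/2$ in every case.

- **Start.** Here $f(F_{1,1})=0$, so $\beta^*\ge\epsilon_1$, while the score is $0$.
- **$\mathsf A_1(i,c)$.** Both cells of the line are visited, so $\mathsf A_2(i,c)$ scores $\zeta$ more.
- **$\mathsf A_2(i,c)$.** Here $f(u_i)\ge\ell_{i,c}$. For a resume line, $\mathsf A_3(i,c)$ scores at least $\zeta$ more. Otherwise the score is at most $X_{i,c}+2\zeta$, and (F3) applies.
- **$\mathsf A_3(i,c)$.** Here $\bar f_{i+1}\ge f(u_i)-K_{i+1}$, so $\mathsf A_4(i,c)$ scores at least $\zeta$ more.
- **$\mathsf A_4(i,c)$.** All cells of level $i+1$ have value $\bar f_{i+1}$. If the off edge attains it, then $\bar f_{i+1}+K_{i+1}=f(u_i)\le f(u_{i+1})$. The score is then at most $X_{i,c}+4\zeta$, and (F3) applies. Otherwise $\bar f_{i+1}=\ell_{i,b}$ for a visited latch $L_{i,b}$ with $b\ne c$. By (F1), $\ell_{i,b}$ and $\ell_{i,c}$ differ by at least $\epsilon_i$. So the score is at most $\beta^*-\epsilon_i/2+K_{i+1}+4\zeta$.
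- **$\mathsf A_5(i,c)$.** The destination flag is visited, and we apply (F1) and (F2) to it. A call gives $\ell_{i,c}\le\beta^*-\epsilon_{i+1}$. The jump from line $2$ to line $3$ gives $\ell_{i,c}\le\beta^*-\epsilon_i$. A jump to $(i-1,b+1)$ gives $\ell_{i-1,b}\le\beta^*-\epsilon_{i-1}$. In each case the score is at most $\beta^*+5\zeta-\min\{\epsilon_n/2,10\zeta\}=\beta^*-5\zeta$.

Hence $z$ is visited, and $\pi$ is optimal. ∎

### A.5 Proof of Theorems 1 and 2

For Theorem 1, use Example 1. The MDP has $9n-2$ states and at most $17n$ actions. Part 1 is Proposition 1. Each executed line contributes at least three script steps, so $N-1\ge3\cdot2^{n-1}$. By Lemma 3, the root plays only rules at all iterations $k\le N-1$. Lemma 1(c) then gives part 2. Part 3 holds because phase $N$ plays enter and stay.

For Theorem 2, use Example 2. The MDP has polynomially many states and actions. For fixed rational $\gamma$, all its numbers have $O(n(M+\log D))$ bits. By Lemma 3, PGTS reaches phase $N$ and stays there. The root then plays enter, with the gate playing stay, if the formula is true. It plays a rejecting rule otherwise. Lemma 1(c) gives the stated returns. Deciding the truth of a quantified CNF formula is PSPACE-complete [19], and taking $M=m$ gives the last claim. ∎

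### A.6 Proof of Proposition 2

We have $0\le Q^*-T^mQ^\pi\le\gamma^{m+1}H$ for every $\pi$. So once a state has received a greedy update, it plays only actions with $v^*(s)-Q^*(s,a)\le\gamma^{m+1}H$. At most $S$ iterates visit a state that no earlier iterate visited. Every other iterate $\pi$ satisfies
$$J^*-J^\pi=\sum_sd^\pi(s)\sum_a\pi(a|s)\big(v^*(s)-Q^*(s,a)\big)\le\gamma^{m+1}H^2.\qquad∎$$

### A.7 Proof of Proposition 3

We adapt the action elimination argument of [13, 14, 15]. The sets $W_k$ are nonempty and increasing, so they take at most $S$ values. Among the stated iterates, there are therefore $S|\mathcal A|B+3$ consecutive ones with the same set $W$.

Restrict the MDP to $W$ and to the actions that stay in $W$. Let $T_W$ and $v_W$ be the Bellman operator and optimal value of this restriction. All policies in the stretch use only such actions on $W$, and all but the first are deterministic there.

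Let $k$ and $k+1$ lie in the stretch, and put $f=T^mv^{\pi_k}$. On $W$, we have $R^{\pi_{k+1}}+\gamma P^{\pi_{k+1}}f=Tf\ge f$. Since $W$ is closed under $\pi_{k+1}$, iterating this inequality gives
$$v_W\ge v^{\pi_{k+1}}\ge T^{m+1}v^{\pi_k}\ge T_W^{m+1}v^{\pi_k}\qquad\text{on }W. \tag{14}$$
Thus $e_k=\max_W(v_W-v^{\pi_k})$ satisfies $e_{k+1}\le\gamma^{m+1}e_k$.

If $\pi_k$ is deterministic on $W$ and $e_k>0$, it uses an action whose optimality gap in the restricted MDP is at least $e_k/H$. Since $\gamma^{(m+1)B}<1/H$, no policy of the stretch uses that action from iteration $k+B$ on. There are at most $S|\mathcal A|$ state–action pairs, so $e_k=0$ at some iterate before the last one in the stretch.

For this $k$, (1) and (14) give $T^{m+1}v^{\pi_k}=v^{\pi_k}$ on $W$. Since $W$ contains all visited states, $\pi_k\in\Pi^m$. ∎
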